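# Some Limits on Grammatical Inference from Unordered Samples

Claude

*Autonomous unpublished manuscript*

We consider machines which receive at time $t$ the unordered set of positive examples seen so far, and which pass one of $k(t)$ states to the next step. For computable $k$, such a machine can strongly approach the general rewriting systems, in Feldman's sense, if and only if $k(t)\to\infty$. A single state suffices on every presentation which does not compute the halting problem. Conversely, every effective machine with boundedly many states fails on some presentation, computable from the halting problem, of a unary language lacking at most one string. The number of states gives a strict hierarchy. With bounded memory and fresh coin tosses, the best probability of success that can be guaranteed on the unary languages lacking at most $r$ strings is exactly $1/(r+1)$.

## 1. INTRODUCTION AND DEFINITIONS

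Gold (1967) showed that even the finite state languages cannot be identified in the limit from positive examples. Feldman (1972) showed that much larger classes can be *strongly approached*: some correct grammar is guessed infinitely often, and each incorrect one is eventually abandoned. He defines an inference machine as a function of the unordered sample. The machines of his Theorems 2.3 and 2.7, however, also keep a growing list of priority counters, an idea he credits to M. Blum. The values of these counters depend on the order in which the strings arrived. We determine how far this additional memory can be reduced.

For identification in the limit it can be removed altogether. Any identifiable class is identified by a machine which uses only the sample and the time (Schäfer-Richter, 1984; Fulk, 1990; see also Lange and Zeugmann, 1996). Nor does identification become easier when only computable presentations are admitted (Blum and Blum, 1975). For strong approach we will see that the order of the data is needed, and that the need disappears on computable presentations.

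Feldman's positive results have several successors. Osherson, Stob and Weinstein (1986) show that all recursively enumerable languages can be *partially identified*, meaning that exactly one grammar is guessed infinitely often and that it is correct. Gao, Stephan and Zilles (2015) combine this with requirements of approximation. Kleinberg and Wei (2025) obtain, for countable families and without regard to computability, guesses which are eventually contained in the target and infinitely often equal to it. All of these models allow the machine to use the order of the data, and our lower bounds apply to each of these criteria (Remark 2.2).

The closest earlier lower bounds concern machines which see the newest string and forget most of the old ones (Carlucci et al., 2007; Kötzing and Seidel, 2020; Kleinberg et al., 2026). The machines considered here never lose an example. They lose only the order of arrival. We know of no earlier bounds on the memory needed to make up for this loss.

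We write grs for general rewriting system, and fix an effective enumeration $H_1,H_2,\ldots$ of all grs. A *class* $\mathcal C$ is any effective enumeration $G_1,G_2,\ldots$ of grs over one finite terminal alphabet. Strings are identified with the natural numbers $N=\{0,1,\ldots\}$ by listing them in order of length. Over the alphabet $\{a\}$, the number $n$ is thus $a^n$. We put $[n]=\{0,\ldots,n-1\}$ and write $K$ for the halting set.

A *text* for a nonempty language $L$ is a sequence $I=\langle y_1,y_2,\ldots\rangle$ whose range is $L$. Its *sample* at time $t$ is $S_t=\{y_1,\ldots,y_t\}$. The guess made at time $t$ is denoted $A_t$.

**Definition 1.1** (Feldman). A machine *approaches* $L$ on a text for $L$ if:

(a) each $y\in L$ belongs to $L(A_t)$ for all large $t$;

(b) each grammar which generates a string outside $L$ is guessed only finitely often.

It *strongly approaches* $L$ on the text if, in addition:

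(c) some one grammar for $L$ is guessed infinitely often.

**Definition 1.2.** A *sample machine* is a total function $M$ which takes a finite set, a time and a state (a natural number), and returns a grs and a state. It is run on a text by setting $q_0=0$ and

$$(A_t,q_t)=M(S_t,t,q_{t-1}).$$

It has *memory* $k$, where $k(t)\ge1$, if the state returned at time $t$ is always less than $k(t)$. It is *effective* if it is computable.

There is no bound on the work done within a step. Feldman's formal definition is the case of one state, with the time ignored. His priority machines are sample machines with unbounded memory.

All our general positive results use the same rule for choosing a guess. Let $W_t(G)$ be the finite set of terminal strings derivable from $G$ in at most $t$ steps. The *agreement* of $G$ at time $t$ is

$$\alpha(G,t)=\max\{n\le t \mid S_t\cap[n]=W_t(G)\cap[n]\}.$$

It is computable from $G$, $S_t$ and $t$. Suppose the text is for $L$. If $L(G)=L$, then $\alpha(G,t)\to\infty$. Otherwise $\alpha(G,t)$ is eventually equal to the least number on which $L(G)$ and $L$ differ. We write $\alpha_i(t)$ for $\alpha(G_i,t)$, and call $i$ *correct* if $L(G_i)=L$.

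**Selection algorithm, Stage $t$.** Certain indices $i$, all satisfying $i\le\alpha_i(t)$, are declared *eligible*.

*Case 1.* If some index is eligible, guess $G_i$ for the least such $i$.

*Case 2.* Otherwise guess $G_i$ for the first $i\le t$ which maximizes $\alpha_i(t)$.

**Lemma 1.3.** *Let $I$ be a text for a language of $\mathcal C$, and suppose that each incorrect index is eligible only finitely often. Then the selection algorithm approaches the language on $I$. If some correct index is eligible infinitely often, it strongly approaches the language on $I$.*

*Proof.* We first show that $\alpha(A_t,t)\to\infty$. Fix $n$ and a correct index $z$. In Case 2, for $t\ge z$, the guess has agreement at least $\alpha_z(t)$. In Case 1, a chosen index $i\ge n$ has agreement at least $n$. A chosen index $i<n$ is, for large $t$, one of finitely many correct indices, and so also has agreement at least $n$.

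Any $y$ in the language eventually satisfies $y\in S_t$ and $y<\alpha(A_t,t)$, which gives (a). An incorrect grammar has bounded agreement, so it is guessed only finitely often, which gives (b).

Finally, whenever $z$ is eligible the guess is among $G_1,\ldots,G_z$. If this happens infinitely often, one of these grammars is guessed infinitely often, and it must be correct. ∎

## 2. INFERRING GRAMMARS WITH FEW STATES

Feldman illustrates the difficulty of positive data by a unary language from which a single string is absent. Let $\mathcal U_r$ be the family of languages $N-D$ with $|D|\le r$, over the alphabet $\{a\}$. All of them are infinite finite state languages. Our first result is that $\mathcal U_1$ already defeats bounded memory. The machine may guess any grs, and it may use as much memory as it likes outside some infinite set of times.

**Theorem 2.1.** *Let $M$ be a sample machine with memory $k$, where $\liminf k(t)<\infty$. Then at least one of the following holds.*

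(i) *Condition* (b) *fails on a text for some $N-\{m\}$.*

(ii) *Condition* (c) *fails on a text for $N$.*

*If $M$ is effective, then either* (i) *holds with a computable text or* (ii) *holds with a text computable from $K$.*

The proof combines a variant of the locking sequences of Blum and Blum (1975) with the counting argument used for shift graphs by Erdős and Hajnal (1968).

*Proof.* All sequences in this proof are nonempty and without repetitions. Call a guess *$m$-broad* if it is among $H_1,\ldots,H_m$ and generates $m$. Call a finite sequence $\sigma$ *$m$-quiet* if it omits $m$ and no finite extension of it which omits $m$, including $\sigma$ itself, ends with an $m$-broad guess.

Suppose that for some $m$ there is no $m$-quiet sequence. Starting with any sequence which omits $m$, we alternately extend it, omitting $m$, to reach an $m$-broad guess, and append the least unused number other than $m$. The result is a text for $N-\{m\}$ on which one of the finitely many $m$-broad grammars is guessed infinitely often. If $M$ is effective, the extensions can be found by search, so the text is computable. This is (i). We may therefore assume that every $m$ has an $m$-quiet sequence.

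A *position* is a pair $(\sigma,m)$ such that $\sigma$ is $m$-quiet. A *successor* of $(\sigma,m)$ is a position $(\rho m,m')$ such that $m'>m$ and $\rho$ extends $\sigma$, omits $m$, and contains every number below $m$. Here $\rho m$ denotes $\rho$ followed by $m$.

We claim that every position with sufficiently large $m$ has a successor. Suppose not. Choose $c$ such that $k(t)\le c$ infinitely often. There are then positions without successors

$$(\sigma_i,m_i),\qquad 1\le i\le 2^c+1,$$

such that $m_{i+1}$ exceeds $m_i$ and every member of $\sigma_i$. Choose $n$ greater than all the numbers occurring in these positions, with $k(n-2)\le c$.

For $i<j$, the sequence $\sigma_i$ omits both $m_i$ and $m_j$. Extend it to a sequence $\rho_{ij}$ which lists exactly $[n]-\{m_i,m_j\}$. Let $q_{ij}$ be the state of $M$ after $\rho_{ij}$. Since $\rho_{ij}$ has length $n-2$, we have $q_{ij}<c$. Two of the $2^c+1$ sets

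$$Q_i=\{q_{il}\mid l>i\}\subseteq[c]$$

must coincide, say $Q_i=Q_j$ with $i<j$. Since $q_{ij}\in Q_i$, there is an $l>j$ with $q_{ij}=q_{jl}$.

Now compare $\rho_{ij}m_i$ with $\rho_{jl}m_l$. At the last step of each, $M$ receives the sample $[n]-\{m_j\}$, the time $n-1$, and the same state. It therefore acts identically at that step and on every common continuation. The second sequence is $m_j$-quiet, because it extends $\sigma_j$ and omits $m_j$. Hence the first is also $m_j$-quiet. But then $(\rho_{ij}m_i,m_j)$ is a successor of $(\sigma_i,m_i)$. This contradiction proves the claim.

Start from a position with sufficiently large $m$ and take successors forever, obtaining positions $(\tau_s,p_s)$ for $s=1,2,\ldots$. The $p_s$ increase, and $\tau_{s+1}$ contains every number up to $p_s$. The union of the $\tau_s$ is therefore a text for $N$. No guess made at a time $t$ with $|\tau_s|\le t<|\tau_{s+1}|$ is $p_s$-broad. But any fixed grammar for $N$ is $p$-broad for all large $p$. Thus (c) fails.

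If $M$ is effective, the pairs which are not positions form a recursively enumerable set. An oracle for $K$ can therefore recognize positions and find each successor by search. The starting position is a finite piece of information, so the text is computable from $K$. ∎

**Remark 2.1.** A rule which chooses the best grammar according to some score of the sample is a one-state machine. The theorem therefore covers every such rule, whatever the score. It also shows that Feldman's Theorem 2.3 cannot be made to hold for machines which are literally functions of the sample, even when all the languages are infinite.

We next show that both the condition on $k$ and the oracle $K$ are exactly right.

**Theorem 2.2.** *Let $k$ be computable with $k(t)\to\infty$. For every class $\mathcal C$ there is an effective sample machine with memory $k$, and with guesses in $\mathcal C$, which strongly approaches every language of $\mathcal C$ on every text for it.*

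*Proof.* Let $b(t)$ be the largest $b\ge 0$ with $(b+1)^b\le k(t)$. Then $b(t)\to\infty$. The state at time $t$ encodes the numbers

$$\beta_i(t)=\min(\alpha_i(t),b(t)),\qquad 1\le i\le b(t).$$

At time $t\ge2$, declare $i$ eligible if $i\le b(t-1)$, $i\le\alpha_i(t)$ and $\alpha_i(t)>\beta_i(t-1)$.

For an incorrect $i$, the numbers $\alpha_i(t)$ and $\beta_i(t-1)$ eventually equal the same constant. For a correct $z$, we have $\alpha_z(t)>\alpha_z(t-1)\ge\beta_z(t-1)$ infinitely often, and the other two requirements hold for all large $t$. Lemma 1.3 applies. ∎

This machine uses its memory to notice that an agreement has increased. A one-state machine cannot do so. It can, however, occasionally lower the amount of agreement it demands, and it can do this at times which the text is unable to anticipate. The device is the permitting method of recursion theory (see Soare, 1987).

**Theorem 2.3.** *For every class $\mathcal C$ there is an effective one-state sample machine, with guesses in $\mathcal C$, which approaches every language of $\mathcal C$ on every text for it. It strongly approaches the language on every text from which $K$ is not computable.*

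*Proof.* Let $h_1,h_2,\ldots$ be an effective enumeration of $K$ without repetitions. Put

$$u_i(t)=\min\bigl(\{h_t\}\cup(W_t(G_i)-W_{t-1}(G_i))\bigr).$$

Declare $i$ eligible at time $t$ if $\alpha_i(t)\ge\max(i,u_i(t))$. This depends only on $S_t$ and $t$. For fixed $i$, the function $u_i$ takes each value at most twice, so $u_i(t)\to\infty$. An incorrect index is therefore eligible only finitely often.

Let $I$ be a text for $L=L(G_z)$, and suppose that $z$ is eligible only finitely often. By Lemma 1.3 it is enough to compute $K$ from $I$. Since $\alpha_z(t)\to\infty$, there is a $\tau$ such that

$$\alpha_z(s)<u_z(s)\qquad\text{for all }s\ge\tau. \tag{1}$$

Given $n$, use $I$ to find a $t\ge\tau$ with $\alpha_z(t)\ge n$.

We claim that $W_t(G_z)$ contains $L\cap[n]$. Otherwise let $x<n$ be the least member of $L-W_t(G_z)$, and let $s>t$ be the time at which $x$ is first derived. Below $x$, the set $W_t(G_z)$ agrees with $L$, and so does $S_t$. The same is then true of $W_s(G_z)$ and $S_s$. As $x<n\le t<s$, we obtain $\alpha_z(s)\ge x\ge u_z(s)$, contrary to (1).

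Thus both $W_t(G_z)$ and $S_t$ contain $L\cap[n]$, and so $\alpha_z(s)\ge n$ for every $s\ge t$. By (1), $h_s>n$ for every $s\ge t$. It follows that $n\in K$ if and only if $n$ is among $h_1,\ldots,h_{t-1}$. This decides $K$ from $I$. ∎

For infinite languages the clock can also be dispensed with, by using $|S_t|$ in place of $t$. The resulting guesses are those made on the text with its repetitions deleted, each guess being repeated finitely often, and that text is computable from the original one. So for infinite languages Theorem 2.3 holds for a machine which is a function of the sample alone.

**Corollary 2.4.** *Let $\mathcal C$ be a class whose languages include $\mathcal U_1$.*

(i) *For computable $k$, some effective sample machine with memory $k$ strongly approaches the languages of $\mathcal C$ on all their texts if and only if $k(t)\to\infty$.*

(ii) *For $X\subseteq N$, some effective sample machine with bounded memory strongly approaches the languages of $\mathcal C$ on all their $X$-computable texts if and only if $K$ is not computable from $X$. When this holds, one state suffices.*

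*Proof.* Theorem 2.1 gives necessity in both parts. Theorems 2.2 and 2.3 give sufficiency. ∎

**Remark 2.2.** The lower bounds in this paper use only (b) and (c). Partial identification implies both conditions. So does the guarantee of Kleinberg and Wei (2025, Theorem 2.1), once a single grammar is fixed for each language of the family. Neither can therefore be achieved for $\mathcal U_1$ by a sample machine with bounded memory.

In the other direction, Friedberg (1958) gives an effective enumeration in which each recursively enumerable language occurs exactly once. With guesses from this class, strong approach is partial identification. Corollary 2.4 thus holds also for partial identification of the recursively enumerable languages.

**Remark 2.3.** It is essential that the machine is not told which string is the newest. On a text without repetitions it could otherwise recover $S_{t-1}$, and compare $\alpha_i(t)$ with $\alpha_i(t-1)$ using no memory.

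Although no fixed number of states is enough in general, each additional state helps. Fix $c\ge1$ and the alphabet $\{a_1,\ldots,a_c\}$. Let $\mathcal P_c$ consist of the finite state languages

$$L(n_1,\ldots,n_{z-1})=\{a_j^{\,n}\mid j<z,\ 1\le n\le n_j\}\ \cup\ a_z^+\cup\cdots\cup a_c^+,$$

where $1\le z\le c$ and $n_1,\ldots,n_{z-1}\ge0$.

**Theorem 2.5.** *An effective sample machine with $c$ states strongly approaches the languages of $\mathcal P_c$ on all their texts. If any sample machine with memory $k$ satisfies* (b) *and* (c) *on all these texts, then $k(t)\ge c$ for all large $t$.*

*Proof.* For the first statement, use the state

$$q_t=\sum_j j\,|S_t\cap a_j^+| \pmod c.$$

Let $j\in\{1,\ldots,c\}$ be congruent to $q_t-q_{t-1}$. If $y_t$ is new, it is a power of $a_j$. If it is a repetition, then $j=c$. Guess a fixed grammar for $L(n_1,\ldots,n_{j-1})$, where $n_i$ is the greatest exponent of $a_i$ in $S_t$, or $0$ if there is none.

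Every guess contains the sample, so (a) holds. Suppose the target has $z-1$ parameters. Once all its strings in the letters before $a_z$ have appeared, we have $j\ge z$, and every guess is contained in the target. Whenever $j=z$, which happens infinitely often, the guess is the fixed grammar for the target. Thus (b) and (c) hold.

For the second statement, we present the powers of each letter in increasing order and without repetitions. A finite presentation is then a path from the origin in $N^c$, in which a step in direction $j$ supplies the next power of $a_j$. The endpoint determines both the sample and the time. A *$z$-extension* of a path adds zero or more steps in directions $z,\ldots,c$ only. We prove the following by descending induction on $z$.

> For every path $\sigma$ and all large $t$, there are $c-z+1$ $z$-extensions of $\sigma$, of length $t$ and with a common endpoint, on which the states $q_{t-1}$ are all different.

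The case $z=1$ gives $k(t-1)\ge c$ for all large $t$. The case $z=c$ is trivial.

Let $z<c$, and let $v_1,\ldots,v_{z-1}$ be the first coordinates of the endpoint of $\sigma$. Put $L=L(v_1,\ldots,v_{z-1})$. The *level* of a $z$-extension of $\sigma$ is the $z$th coordinate of its endpoint. Call such a path, of level $n$, *quiet* if none of its $(z+1)$-extensions ends with a guess which is among $H_1,\ldots,H_n$ and generates exactly $L$. A $(z+1)$-extension of a quiet path is quiet.

Every $z$-extension of $\sigma$ has a quiet $(z+1)$-extension. Otherwise, with $n$ its level, we could alternately extend it to reach such a guess and take one step in each direction above $z$. This would give a text for the proper sublanguage $L(v_1,\ldots,v_{z-1},n)$ of $L$ on which (b) fails.

Next, there is a quiet path $\rho$ with the following property:

$$\text{no $(z+1)$-extension of $\rho$, followed by a step in direction $z$, is quiet.} \tag{2}$$

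Otherwise we could remain quiet while raising the level forever, inserting at each level a step in every direction above $z$. This would give a text for $L$ on which (c) fails.

Let $\rho$ have level $n$. Choose a quiet $\rho'$ of level $n+1$, and extend it so that its coordinates above $z$ are at least those of $\rho$. By induction, for all large $t$ there are $c-z$ $(z+1)$-extensions of $\rho'$, of length $t$ and with a common endpoint $w$, whose states $q_{t-1}$ are different. All of them are quiet.

We can also reach $w$ by a $(z+1)$-extension of $\rho$ followed by a step in direction $z$. If the state $q_{t-1}$ on this path were one of the $c-z$ states just found, the machine would act identically on the two paths from time $t$ onward. The new path would then be quiet, contrary to (2). We therefore have $c-z+1$ different states. ∎

## 3. INFERRING GRAMMARS WITH THE AID OF CHANCE

The proof of Theorem 2.1 finds two histories which leave the machine in the same state. A machine which tosses coins has infinitely many possible distributions over its states. Moreover, (c) allows its correct guesses to be extremely rare, so even very small probabilities might be of use. We show that on $\mathcal U_r$ such a machine can nevertheless do no better than to guess the number of absent strings blindly.

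**Definition 3.1.** A *random sample machine* with memory $k$ assigns to each $(S,t,q)$ a probability distribution on the pairs $(A,q')$ with $q'<k(t)$. At each step a fresh draw is made from the appropriate distribution. The text is fixed in advance, and no computability is assumed.

**Theorem 3.2.** *Let $r\ge1$. There is a random sample machine with $r+1$ states which, on every text for a language of $\mathcal U_r$, strongly approaches that language with probability at least $1/(r+1)$.*

*Conversely, let $M$ be a random sample machine with memory $k$, where $\liminf k(t)<\infty$, and let $\epsilon>0$. There is a text for a language of $\mathcal U_r$ on which the probability that* (b) *and* (c) *both hold is at most $1/(r+1)+2\epsilon$.*

We use the theorem of Ramsey (1930): if the $j$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $j$-element subsets of one color. Its use below to obtain limits in a compact space is also known; cf. Bojańczyk, Kopczyński and Toruńczyk (2012).

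*Proof.* For the first statement, choose $\ell\in\{0,\ldots,r\}$ uniformly at the first step and keep it as the state. At time $t$, guess a fixed grammar for the set obtained from $N$ by deleting the $\ell$ least numbers not in $S_t$. If the target lacks exactly $\ell$ strings, the guess is eventually constant and correct.

For the converse we use only texts without repetitions, so that the time is the size of the sample. Choose $c$ such that

$$N_0=\{n>r+1\mid k(n-r-1)\le c\}$$

is infinite.

*Blocks.* Let $D=\{d_1<\cdots<d_r\}$, and let $n<n'$ be members of $N_0$ greater than $d_r$. The *block* $B(D,n,n')$ is the sequence of samples which begins with $[n]-D$ and then acquires $n+1,\ldots,n'-1$ one at a time. It ends with $[n']-(D\cup\{n\})$. The machine enters the block in state $q_{n-r-1}$ and leaves it in state $q_{n'-r-1}$. Both states belong to $[c]$.

If $D'$ is any $r$-element subset of $D\cup\{n\}$, this block can be followed by $B(D',n',n'')$. We simply present the one member of $(D\cup\{n\})-D'$. The samples of the new block do not reveal which number this was.

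For $0\le j<r$, a *$j$-guess* in $B(D,n,n')$ is a guess which is among $H_1,\ldots,H_{d_{j+1}}$ and generates exactly $N-\{d_1,\ldots,d_j\}$. The *rank* of a run through the block is the least $j$ for which it contains a $j$-guess, and is $r$ if there is none.

Let $P(D,n,n')$ be the table which gives, for each entering state in $[c]$, the joint distribution of the leaving state and the rank. The distance between two such tables is the greatest total variation distance between corresponding rows. The tables form a compact metric space.

*Limiting tables.* For each $D$ and each integer $e\ge1$, divide this space into finitely many parts of diameter at most $1/e$. Color the pair $n<n'$ by the part containing $P(D,n,n')$. Apply Ramsey's theorem to these countably many colorings in turn, obtaining a decreasing sequence of infinite sets. Choose an increasing sequence whose $i$th term lies in the $i$th set, and let $N_1\subseteq N_0$ be its range. For each $D$ there is then a table $P_D$ such that

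$$P(D,n,n')\to P_D\qquad\text{as } n\to\infty \text{ in } N_1, \tag{3}$$

uniformly over $n'\in N_1$ with $n'>n$.

Now color each $r$-element set $D\subseteq N_1$ by the set of places at which $P_D$ is positive. Ramsey's theorem gives an infinite $N_2\subseteq N_1$ on which this pattern is constant. Regard the pattern as a directed graph on $[c]$. It has an edge from $q$ to $q'$ labelled $j$ when the outcome $(q',j)$ has positive probability from $q$.

A *trap* is a strongly connected component which no edge leaves. Its *rank* is the least label on its edges. We use the elementary facts that the finite Markov chain governed by a fixed $P_D$, with $D\subseteq N_2$, almost surely enters a trap, and then almost surely uses every edge of that trap. The traps and their ranks are the same for all these $D$.

*An ideal chain.* Fix an $r$-element set $D_1\subseteq N_2$, and put $n_0=\max D_1$. By (3) we can choose $n_0<n_1<n_2<\cdots$ in $N_2$ such that, for all $s\ge1$,

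$$\operatorname{dist}\bigl(P(D,n_s,n_{s+1}),P_D\bigr)\le\epsilon2^{-s}\qquad\text{whenever }\max D\le n_{s-1}. \tag{4}$$

Consider any sequence of $r$-element sets $D_1,D_2,\ldots$ with $D_{s+1}\subseteq D_s\cup\{n_s\}$. It determines a text. We first list $[n_1]-D_1$ in increasing order, the last of these steps being the first step of block 1, and we let block $s$ be $B(D_s,n_s,n_{s+1})$. Note that $D_s\subseteq N_2$ and $\max D_s\le n_{s-1}$.

The *ideal chain* starts with the distribution of the state in which $M$ enters block 1, and uses the table $P_{D_s}$ at step $s$. By (4), it can be coupled step by step with the actual sequence of leaving states and ranks so that the two agree forever with probability at least $1-\epsilon$.

*The text.* Keep $D_s=D_1$ for $s\le s_0$, where $s_0$ is so large that the ideal chain is in a trap after step $s_0$ with probability at least $1-\epsilon$. It will never leave that trap, whatever sets are used later. There is an $\ell\in\{0,\ldots,r\}$ such that the probability of being in a trap of rank $\ell$ after step $s_0$ is at most $1/(r+1)$.

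Continue in phases, during each of which the set $D_s$ is constant. If $\ell=r$, the set is never changed. If $\ell<r$, a phase beginning with block $s+1$ uses the set obtained from $D_s$ by deleting its $(\ell+1)$st smallest member and inserting $n_s$. Make each phase so long that, from any state of any trap, the ideal chain uses an edge labelled with the rank of that trap with probability at least $1/2$.

The $\ell$ smallest members $d_1,\ldots,d_\ell$ of $D_s$ never change, and its other members tend to infinity. We have therefore built a text for

$$L=N-\{d_1,\ldots,d_\ell\}\in\mathcal U_r.$$

Suppose that the coupled sequences agree, and that after step $s_0$ they are in a trap of rank $j\ne\ell$.

*Case 1: $j<\ell$.* Except on an event of probability zero, infinitely many blocks have rank $j$. Each of them contains a guess from the fixed finite list $H_1,\ldots,H_{d_{j+1}}$ which generates $d_{j+1}\notin L$. Thus (b) fails.

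*Case 2: $j>\ell$.* No block after $s_0$ contains an $\ell$-guess. The $(\ell+1)$st smallest member of $D_s$ tends to infinity, so any fixed grammar for $L$ would count as an $\ell$-guess in all sufficiently late blocks. Thus (c) fails.

Apart from an event of probability zero, success therefore requires that the coupling fail, or that no trap be reached by step $s_0$, or that the trap reached have rank $\ell$. These events have total probability at most $2\epsilon+1/(r+1)$. ∎

**Corollary 3.3.** *For every random sample machine with $\liminf k(t)<\infty$ and every $\delta>0$, there is a text for a cofinite unary language on which the probability of strong approach is less than $\delta$.*

*Proof.* Take $r$ large and $\epsilon$ small in Theorem 3.2. ∎

In Definition 3.1 a coin toss is forgotten unless it is recorded in the state. The situation changes completely if the tosses are written on a tape which the machine may read again. The tape carries no information about the text, but it permits the familiar one-bit randomized test for equality (see Kushilevitz and Nisan, 1997).

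**Theorem 3.4.** *For every class $\mathcal C$ there is a two-state sample machine, effective relative to a read-only random tape, with the following property. On each fixed text for a language of $\mathcal C$, it strongly approaches that language with probability one.*

*Proof.* For each $t$ let the tape supply an index $j_t$, equal to $i$ with probability $2^{-i}$, and a uniformly random function $f_t:[t+2]\to\{0,1\}$. All these choices are independent. The state at time $t$ is

$$q_t=f_t(\alpha_{j_t}(t)).$$

At time $t+1$ only $i=j_t$ can be eligible. It is eligible if $i\le\alpha_i(t+1)$ and $f_t(\alpha_i(t+1))\ne q_t$.

An incorrect index has eventually constant agreement, so it is eligible only finitely often. For a correct index $z$ there are infinitely many $t$, determined by the text alone, with $\alpha_z(t+1)>\alpha_z(t)\ge z$. For each such $t$, the index $z$ is eligible at time $t+1$ with probability $2^{-z-1}$, and these events are independent. Almost surely infinitely many of them occur, and Lemma 1.3 applies. ∎

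Together these results show how much of Feldman's priority mechanism is needed on arbitrary texts. Its memory can be made to grow as slowly as any computable function tending to infinity, but it cannot be made bounded, even with fresh coin tosses. Two questions remain open here. One is to characterize the individual families for which a given number of states is enough. The other is whether $r+1$ states are necessary to attain the probability $1/(r+1)$ on $\mathcal U_r$.
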